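\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pc}{\pi_{\CC}}
\newcommand{\N}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}

\title{Learning sleeve functions from point queries\\ without the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
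\maketitle

\begin{abstract}
We study how many point queries are needed to learn a sleeve function
$f(x)=g(\dist(x,\CC))$ uniformly on the unit ball of $\R^D$ when both the profile $g$
and the set $\CC$ are unknown. Earlier recovery methods cover linear subspaces and
well-separated curves. We give a randomized algorithm for arbitrary compact sets of
doubling dimension $d\ll D$ and piecewise strictly monotone Lipschitz profiles.
Up to logarithms and a factor $2^{O(d)}$, it spends $D$ queries per point of an
$\eps$-net of $\CC$, and then samples a univariate function. For manifolds of dimension
$m\geq2$ with bounded volume and reach, the query complexity is
$\tilde\Theta(D\eps^{-m/2})$. With noise of variance $\sigma^2$ and a profile whose
slope is bounded below, it is $\tilde\Theta(D\eps^{-m/2}+\sigma^2D^2\eps^{-2-m/2})$.
We also determine how far away one has to query. If $\CC$ has gaps of width $\gamma$
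and queries are confined to a ball of radius $R$, the price is
$\exp(\Theta(D\gamma^2/R^2))$.
\end{abstract}

\section{Introduction}

Learning a function from its values at points of our choice is a basic task in active
learning, surrogate modelling and model extraction. In high dimensions it is feasible only
under structural assumptions, because a general Lipschitz function of $D$ variables
requires on the order of $\eps^{-D}$ queries for uniform accuracy $\eps$. In this work we
consider functions that depend only on the distance to an unknown low-dimensional set.

The best understood structure is linear. Ridge functions $g(\ip{a}{x})$ and their
multi-index versions can be recovered from polynomially many queries under positivity or
nondegeneracy conditions \cite{cohen,fornasier}. Without such conditions, even ridge
functions can suffer from the curse of dimensionality \cite{mayer}.

Keiper \cite{keiper} proposed a nonlinear extension in which the function varies with the
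distance to a manifold. These \emph{sleeve functions} have the form
\begin{equation}\label{eq:model}
f(x)=g(\dist(x,\CC)),\qquad \CC\subset\R^D .
\end{equation}
(The literature writes the squared distance, which only reparametrizes $g$.) She gave
recovery algorithms for the case where $\CC$ is a linear subspace. As a first step towards
the general problem, Beinert \cite{beinert} treated well-separated curves of finite length
with an increasing profile. His method first recovers the profile and then traces the curve
by a polygonal chain. To our knowledge, recovery has remained open for curved sets of
dimension two or more, and the query complexity has not been determined even for curves.

Representing \eqref{eq:model} is known to be easy. Cloninger and Klock \cite{ck}
approximate such functions by deep networks whose size is governed by the packing numbers
of $\CC$, with no regularity assumption on the set. Their construction is given a net of
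$\CC$ and queries $g$ directly. A learner who sees only $f$ must find the net first.

Another line of research reconstructs sets from other oracles. Har-Peled, Kumar, Mount and
Raichel \cite{harpeled} compute nets from nearest neighbor queries, with an overhead that
is exponential in $D$. Prabhu and Woodruff \cite{prabhu} study exact recovery of finite
sets from such queries. Aamari and Knop \cite{aamari} estimate a connected
$m$-dimensional manifold from $\tilde O(D\eps^{-m/2})$ statistical queries to a
distribution on it. We adopt their outline of finding a seed and propagating from it. Their
geometric routines use averages over the manifold, which are not available here.

\subsection{Obstacles to recovering general sleeve functions}

\paragraph{Hidden parts of the set}
A query at $x$ only sees the point of $\CC$ closest to $x$. A smooth curve can be followed
along its tangent, but a general set may branch or have further components. The direct way
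to exclude a component near a known point is to cover a surrounding sphere by empty balls,
and this takes $2^{\Omega(D)}$ queries.

\paragraph{Profiles that are not monotone}
If $g$ oscillates, small values of $f$ do not indicate proximity to $\CC$. We can then
neither approach the set by decreasing $f$ nor recognize it from a function value.

\paragraph{Noisy queries}
The distance function is not differentiable at points with several nearest neighbors, and
such points can be arbitrarily close to $\CC$. Very short finite differences avoid them,
but they amplify noise. An optimal method has to use long steps.

\subsection{Contribution}

We solve the recovery problem in the high-dimensional regime, where $D$ exceeds a constant
multiple of the doubling dimension $d$ of $\CC$. The main observation is that a Gaussian
query at distance about $r\sqrt{D/d}$ from a known point sees any prescribed part of $\CC$
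within distance $r$ of that point with probability $2^{-O(d)}$.

\paragraph{Sleeve functions over low-dimensional sets}
We first let $\CC$ be any compact set of doubling dimension $d$.

\textbf{Contribution} We recover $\CC$ to Hausdorff distance $\eps$ from
$\tilde O(2^{O(d)}D\,\CP(\eps))$ queries, where $\CP$ is the packing number of $\CC$.
Another $O(\eps^{-1})$ queries recover $f$. The set need not be smooth or connected, and the
number of queries does not depend on how often the profile changes direction. For profiles
with slope bounded below, noise multiplies the cost by $\tilde O(1+\sigma^2D/\eps^2)$.

\paragraph{Sleeve functions over manifolds}
We then let $\CC$ be a manifold of reach $\tau$, as in the original proposal \cite{keiper}.

\textbf{Contribution} The bounds hold with $\CP(\sqrt{\tau\eps})$ in place of $\CP(\eps)$.
For both classes we prove lower bounds that match the cost of recovering the set jointly in
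$D$, $\eps$ and $\sigma$, up to logarithms and $2^{O(d)}$.

\subsection{Organization of the paper}
Sections \ref{sec:sets} and \ref{sec:manifolds} state the two recovery guarantees, and
Section \ref{sec:lower} compares them with lower bounds. Section \ref{sec:prep} collects
estimates for the distance function at Gaussian points. Sections \ref{sec:proof1} and
\ref{sec:proof2} prove the main results, and Section \ref{sec:conclusion} concludes. The
lower bounds are proved in the Appendix.

\subsection{Notation}
We write $\N{\cdot}$ for the Euclidean norm, $B_r(x)$ for a closed ball, $B_r=B_r(0)$, and
$d_H$ for the Hausdorff distance. Maxima and minima are $\vee$ and $\wedge$, and
$\sign0=1$. We set $\delta(x)=\dist(x,\CC)$ and let $\pc(x)$ be a nearest point of $\CC$,
which is unique for almost every $x$. The vectors $\xi,\xi'$ are independent standard
Gaussians in $\R^D$. The letters $c,C,C_0,C_1,\ldots$ and the symbols $\lesssim,O(\cdot)$
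refer to absolute constants. A tilde hides logarithmic factors.

\begin{definition}
Let $R\in[4,\infty]$ and $\sigma\geq0$. A query algorithm chooses points
$x_1,x_2,\ldots\in B_R$ and observes each $f(x_j)$ with independent $N(0,\sigma^2)$ noise.
Each point may depend on earlier answers and on internal randomness.
\end{definition}

\section{Main result: sleeve functions over low-dimensional sets}\label{sec:sets}

\paragraph{Preparatory material from metric geometry}
A set $\CC$ has \emph{doubling dimension} at most $d\geq1$ if every set $\CC\cap B_r(x)$ is
covered by at most $2^d$ balls of radius $r/2$. The \emph{packing number} $\CP(r)$ is the
largest size of a subset of $\CC$ with pairwise distances greater than $r$. Applying the
doubling property twice gives, for $\CC\subseteq B_1$ and $r\leq2$,
\begin{equation}\label{eq:packing}
\CP(r/2)\leq4^d\,\CP(r),\qquad \CP(r)\leq(4/r)^{2d}.
\end{equation}
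We say that $\CC$ has \emph{gap} at most $\gamma$ if, for every $\gamma'>\gamma$, any two
of its points are joined by a finite chain in $\CC$ with steps at most $\gamma'$. Connected
sets have gap $0$, and every subset of $B_1$ has gap at most $2$.

\paragraph{Main result}
We consider the following functions.
\begin{enumerate}[leftmargin=1.6cm,label=Class \arabic*]
\item\label{class1}
The target has the form \eqref{eq:model}. The set $\CC\subseteq B_1$ is nonempty and
compact, with doubling dimension at most $d$ and gap at most $\gamma\in[0,2]$. The profile
$g$ is continuous, is $1$-Lipschitz on $[0,5]$, and satisfies the following on $[0,R+1]$.
\begin{itemize}
\item If $\sigma=0$, at most $K$ turning points divide its domain into intervals on which
$g$ is strictly monotone.
\item If $\sigma>0$, then $g(t')-g(t)\geq\kappa(t'-t)$ for $t'\geq t$, where
$\kappa\in(0,1]$. In this case we put $K=0$.
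\end{itemize}
\end{enumerate}
The algorithm is given $d,\gamma,\sigma$ and $K$ or $\kappa$, but not the packing numbers.
For an accuracy $\eps\in(0,1)$, a failure probability $\zeta\in(0,1)$ and a scale $h$, define
\begin{equation}\label{eq:budget}
\begin{gathered}
\Lambda=\log\frac{2}{\eps\zeta},\qquad E(h)=d+\frac{D(\gamma\vee h)^2}{R^2},\\
n_{\CC}(h)=e^{CE(h)}\,D\,\CP(h)\Big(1+\frac{\sigma^2D}{\kappa^2\eps^2}\Big)\Lambda^3,
\qquad
n_g=\frac{C}{\eps}\Big(1+\frac{\sigma^2\Lambda}{\eps^2}\Big).
\end{gathered}
\end{equation}
Terms containing $\sigma$ are absent for exact queries.

\begin{theorem}\label{thm:sets}
Let $f$ be of \ref{class1} and let $D\geq C_0d$. There is a query algorithm that achieves
the following with probability at least $1-\zeta$. After at most $n_{\CC}(\eps)$ queries it
returns a set $\hat\CC$, and after at most $n_g$ further queries a function $\hat f$, with
\begin{equation}\label{eq:guarantee}
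d_H(\CC,\hat\CC)\leq\eps,\qquad \sup_{x\in B_1}|f(x)-\hat f(x)|\leq\eps .
\end{equation}
The number of arithmetic operations is polynomial in $D$ and in the number of queries.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof1}.
\end{proof}

For unrestricted queries, and more generally for $R\geq(\gamma\vee\eps)\sqrt D$, the
exponential factor in \eqref{eq:budget} is $2^{O(d)}$. The cost is then linear in $D$ for
exact queries and quadratic for noisy ones. For connected sets and $\eps\leq D^{-1/2}$ this
already holds with $R=4$. Since we can always decrease $\eps$ to $D^{-1/2}$, connected sets
of bounded doubling dimension can be learned from polynomially many queries in $B_4$ at
every accuracy.

\begin{remark}\ \\
1. For $\sigma=0$ the set is recovered from comparisons $f(x)\geq f(x')$ alone. The number
$K$ affects only the distance between the compared points.\\
2. If $D<C_0d$, then sampling an $\eps$-net of $B_1$ costs $(3/\eps)^{C_0d}$ exact queries.
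There is thus no curse of dimensionality in this range, although our sharp bounds do not
cover it.\\
3. We have not optimized the absolute constants, and they are very large.
\end{remark}

For finite $\CC$, the function $f$ is the score of a nearest prototype model. Its prototypes
can be extracted from the score in polynomial time.

\begin{corollary}
Let $f$ be of \ref{class1} with $\sigma=0$ and $|\CC|\leq M$, where $M\geq2$. If
$D\geq C_0\log_2M$ and $R^2\geq D/\log M$, then $M^{O(1)}D\Lambda^3$ queries recover $\CC$
to Hausdorff distance $\eps$ with probability at least $1-\zeta$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:sets} with $d=\log_2M$, $\gamma=2$ and $\CP(\eps)\leq M$.
\end{proof}

\section{Main result: sleeve functions over manifolds}\label{sec:manifolds}

The \emph{reach} of a closed set is the largest $\tau$ such that all points at distance less
than $\tau$ have a unique nearest point in the set.

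\begin{enumerate}[leftmargin=1.6cm,label=Class \arabic*]
\setcounter{enumi}{1}
\item\label{class2}
The target is of \ref{class1}, and $\CC$ is a smooth compact $m$-dimensional submanifold
without boundary whose reach is at least a known $\tau\in(0,1]$.
\end{enumerate}

We use two standard facts about such manifolds. With $T_p$ the tangent space at $p$,
\begin{equation}\label{eq:reach}
\dist(p'-p,T_p)\leq\frac{\N{p'-p}^2}{2\tau},\qquad
\N{\exp_p(b)-p-b}\leq\frac{\N{b}^2}{2\tau}
\end{equation}
for all $p,p'\in\CC$ and $b\in T_p$. The first inequality is equivalent to the reach bound
\cite[Theorem 4.18]{federer}. The second holds because geodesics have curvature at most
$1/\tau$ \cite[Proposition 6.1]{nsw}.

\begin{theorem}\label{thm:manifolds}
Let $f$ be of \ref{class2}, let $D\geq C_0d$ and let $\eps<\tau$. Then Theorem
\ref{thm:sets} holds with $n_{\CC}(\sqrt{\tau\eps})$ in place of $n_{\CC}(\eps)$. The set
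$\hat\CC$ is a union of polytopes, each given as the convex hull of a list of points.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof2}.
\end{proof}

If $\CC$ has volume $V$, then $\CP(r)\leq C(m)Vr^{-m}$ for $r\leq\tau$
\cite[Lemma 5.3]{nsw}. The doubling dimension is controlled by the same quantities. For
$r\leq\tau/8$, the set $\CC\cap B_r(x)$ lies within $r/4$ of an $m$-dimensional disc of
radius $2r$ by \eqref{eq:reach}, so $17^m$ balls of radius $r/2$ cover it. For larger $r$,
$\CP(\tau/16)$ such balls suffice. Hence $d$ is bounded in terms of $m$ and $V/\tau^m$ alone.

\section{Implications on the query complexity}\label{sec:lower}

We now show that the cost of finding the set cannot be reduced. This remains true when the
profile is known and the set is known to be a small perturbation of a given one.

\begin{theorem}\label{thm:lower}
Let $D\geq C_0$, $R=\infty$, $g(t)=t$ and $\eps\leq c$. Let $\CC_0\subseteq B_{1/2}$ be a
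nonempty compact set with doubling dimension at most $d$ and packing numbers $\CP_0$, which
lies in a subspace of dimension at most $D/2$. There is a family of $C$-bi-Lipschitz images
of $\CC_0$ in $B_1$ with the following property. Every algorithm that makes $n$ queries and
attains $\sup_{B_1}|f-\hat f|\leq\eps$ with probability at least $0.99$ on each member obeys
\[
n\geq2^{-Cd}\,\CP_0(h)\Big(\frac{D}{\log(2\CP_0(h))}+\frac{\sigma^2D^2}{\eps^2}\Big),
\qquad h=\eps .
\]
If $\CC_0$ is a manifold as in \ref{class2} and $\eps\leq c\tau$, the same holds with
$h=\sqrt{\tau\eps}$ for a family of manifolds of reach at least $c\tau$.
\end{theorem}
\begin{proof}
See Section \ref{app:lower} in the Appendix.
\end{proof}

The members of the family have doubling dimension $O(d)$ and packing numbers at most
$2^{O(d)}\CP_0$, so Theorem \ref{thm:lower} matches $n_{\CC}(h)$ up to logarithms and
$2^{O(d)}$. For example, fix $m\geq2$, $\kappa$, and bounds on volume and reach that admit
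the above perturbations of an $m$-sphere of radius $1/2$. For large $D$ and small $\eps$,
the query complexity of \ref{class2} is then
\begin{equation}\label{eq:rate}
\tilde\Theta\big(D\eps^{-m/2}+\sigma^2D^2\eps^{-2-m/2}\big),
\end{equation}
with constants depending on the fixed parameters. The first term alone applies to exact
queries and all piecewise strictly monotone profiles. For connected manifolds and
$\eps\leq1/D$, the rate \eqref{eq:rate} is attained with $R=4$.

The standard spherical cap argument, used for ridge functions in \cite{mayer}, shows that
three other features of Theorem \ref{thm:sets} are necessary. These are the dependence on
$D\gamma^2/R^2$, the use of adaptivity, and the absence of flat pieces in the profile.

\begin{proposition}\label{prop:caps}
Let $\sigma=0$. Suppose an algorithm makes $n$ queries and attains uniform error $\eps$ on
$B_1$ with probability at least $0.99$ on one of the following classes.

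\noindent
1) The profile is $g(t)=t$, and $\CC$ has at most two points and gap at most
$\gamma\in(2\eps,1]$. Then $n\gtrsim\exp(D\gamma^2/(8R^2))$.

\noindent
2) The profile is $g(t)=t$ and $\CC$ is a segment. If $\eps<1/4$ and the queries are
nonadaptive, then $n\gtrsim\exp(D/(8R^2))$.

\noindent
3) The profile is $g(t)=t\wedge\frac14$ and $\CC$ is a point. If $\eps<1/8$, then
$n\gtrsim\exp(D/8)$ for every $R$.
\end{proposition}
\begin{proof}
See Section \ref{app:caps} in the Appendix.
\end{proof}

\section{Preparatory material: the distance function at Gaussian points}\label{sec:prep}

For $q\in\R^D$ we consider the convex function
\[
\Delta_q(x):=\N{x-q}^2-\delta(x)^2=\max_{v\in\CC-q}\big(2\ip{x-q}{v}-\N{v}^2\big).
\]
The first lemma bounds it by the localization argument familiar from least squares
estimation \cite{vdg}. Gaussian widths of doubling sets were applied to nearest neighbor
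problems in \cite{indyk}.

\begin{lemma}\label{lem:width}
There is $C_1\geq1$ such that $d_*:=C_1d$ satisfies
$\E\,[\Delta_q(q+s\xi)\vee0]\leq d_*s^2$ for all $q\in\R^D$ and $s>0$.
\end{lemma}
\begin{proof}
The set $\{0\}\cup((\CC-q)\cap B_\rho)$ is covered by $1+2^{jd}$ balls of radius
$2^{-j}\rho$ for every $j\geq0$. By Dudley's inequality and Gaussian concentration
\cite[Theorems 8.1.3 and 5.2.2]{vershynin}, the supremum of $|\ip{\xi}{v}|$ over this set
has $L_4$-norm $O(\rho\sqrt d)$. Put $r=s\sqrt d$, $\mu(v)=1\vee(\N{v}/r)$ and
\[
X=\sup_{v\in\CC-q}\frac{s|\ip{\xi}{v}|}{r^2\mu(v)^{3/2}} .
\]
Splitting according to the dyadic size of $\mu(v)$ gives
$(\E X^4)^{1/4}\lesssim\sum_{j\geq0}2^{j}2^{-3j/2}\lesssim1$. For $v\in\CC-q$ and
$\mu=\mu(v)$ we have
\[
2s\ip{\xi}{v}-\N{v}^2\leq r^2(1+2X\mu^{3/2}-\mu^2)\leq r^2(1+16X^4),
\]
because $2X\mu^{3/2}>\mu^2$ implies $\mu<4X^2$. Taking expectations proves the claim.
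\end{proof}

Next we measure how much the distance changes when the nearest point is held fixed. Let
\[
e_x(y):=\N{x+y-\pc(x)}^2-\delta(x+y)^2
=\Delta_q(x+y)-\Delta_q(x)-2\ip{y}{\pc(x)-q}.
\]
The first expression shows that $e_x\geq0$, and the second that $e_x$ is convex. Moreover,
\begin{equation}\label{eq:difference}
\delta(x+y)^2-\delta(x-y)^2=4\ip{y}{x-\pc(x)}-e_x(y)+e_x(-y).
\end{equation}

\begin{lemma}\label{lem:moments}
Let $x=q+s\xi$, $v=\pc(x)-q$ and $r_q:=\delta(q)\vee s\sqrt{d_*}$. For $0<t\leq s$,
\[
\E\N{v}^2\leq6r_q^2,\qquad
\E|\ip{\xi}{v}|\leq4r_q\sqrt{d_*},\qquad
\E\,e_x(t\xi')\leq\frac{5t^2r_q\sqrt{d_*}}{s}.
\]
\end{lemma}
\begin{proof}
The function $\Psi(a)=\E\Delta_q(q+a\xi)$ is even and convex. Hence
$\Psi(a)\geq\Psi(0)\geq-r_q^2$, while $\Psi(a)\leq d_*a^2$ by Lemma \ref{lem:width}. From
\[
\Delta_q(q+2s\xi)\geq4s\ip{\xi}{v}-\N{v}^2=2\Delta_q(x)+\N{v}^2
\]
we get $\E\N{v}^2\leq\Psi(2s)-2\Psi(s)\leq6r_q^2$.

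Let $s_0=r_q/\sqrt{d_*}\geq s$. We have
$2s_0|\ip{\xi}{v}|\leq\N{v}^2+\max_\pm\Delta_q(q\pm s_0\xi)$. The right side has mean at
most $8r_q^2$, which gives the second bound.

Finally, $\E\,e_x(t\xi')=\Psi(\sqrt{s^2+t^2})-\Psi(s)$. The two arguments differ by at most
$t^2/(2s)$ and are at most $2s_0$. By convexity, the slope between them is at most
$(\Psi(4s_0)-\Psi(2s_0))/(2s_0)\leq17r_q^2/(2s_0)$.
\end{proof}

To avoid the turning points of $g$, we need that $\delta(x)$ does not concentrate. This is a
reverse isoperimetric estimate of the kind studied in \cite{jog}, and we include a proof.

\begin{lemma}\label{lem:anti}
For $x=q+s\xi$ and $0<\ell\leq a$ we have
$\P(a\leq\delta(x)\leq a+\ell)\leq\ell\,(D/a+2\sqrt D/s)$.
\end{lemma}
\begin{proof}
Since $\N{\cdot}^2-\delta^2$ is convex, every nonnegative, compactly supported Lipschitz
function $\Theta$ satisfies $-\int\ip{\nabla\delta^2}{\nabla\Theta}\leq2D\int\Theta$. Take
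$\Theta=\chi(\delta)\varphi$, where $\varphi$ is the density of $x$ and $\chi$ equals $1$ on
$[0,a]$, vanishes beyond $a+\ell$, and is linear in between. Almost everywhere outside $\CC$
we have $\N{\nabla\delta}=1$, and $\int\N{\nabla\varphi}\leq\sqrt D/s$. Therefore
\[
\frac{2a}{\ell}\,\P(a\leq\delta(x)\leq a+\ell)-2(a+\ell)\frac{\sqrt D}{s}\leq2D. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:sets}}\label{sec:proof1}

\subsection{Proof sketch and comparison with the case of curves}

On a curve, the next point is found by moving along the tangent. We replace this step by a
random one. Suppose that we know a point $z$ and that $p\in\CC$ is an undiscovered point
within distance $r$. If we could query at $x\sim N(p,s^2I)$, then $\pc(x)$ would lie within
$O(s\sqrt d)$ of $p$ by Lemma \ref{lem:moments}. We query at $x\sim N(z,s^2I)$ instead. This
changes the probability of a likely event by at most a factor of order $e^{r^2/s^2}$, which
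does not involve $D$. For $s$ a small multiple of $r/\sqrt d$, the factor is $2^{O(d)}$.

It remains to locate $\pc(x)$ without knowing $g$. For a Gaussian direction $w$ orthogonal
to $x-z$, comparing $f(x+tw)$ with $f(x-tw)$ usually reveals the sign of
$\ip{w}{\pc(x)-z}$, up to an orientation that depends only on $x$. The averaging estimator
of one-bit compressed sensing \cite{plan} turns $O(D)$ such signs into a plane through $z$
that passes close to $\pc(x)$. We then guess a point in this plane.

Most guesses are wrong, so we need a test for being close to $\CC$. Consider a small sphere
around a point $y$. If $y$ is close to $\CC$, the level sets of $f$ are nearly tangent to
the sphere at most of its points. If $y$ is far from $\CC$, they are nearly perpendicular to
it. Two comparisons detect the difference, whatever the orientation of $g$. With proposals
and tests in hand, we build nets of $\CC$ at successively finer scales.

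\subsection{Proof details}

Fix the absolute constants
\[
\eta=10^{-3},\qquad\lambda=\eta^2/16,\qquad\beta=10^{-6}\lambda^3,
\]
and take $C_0$ sufficiently large in terms of these and $C_1$. Set
\[
\vartheta=\frac{10^{-3}\beta^2}{\sqrt{d_*}+KD},\qquad
k=1+\Big\lfloor\frac{C\sigma^2dD}{\kappa^2\eps^2}\Big\rfloor .
\]
Let $\bar f(x)$ be the average of $k$ fresh queries at $x$. For $s>0$ and $t=\vartheta s$,
define the \emph{comparison}
\[
S_s(x,w)=\sign\big(\bar f(x+tw)-\bar f(x-tw)\big).
\]
If one of the two points is outside $B_R$, we put $S_s(x,w)=1$ and make no query.

Given $s$, we call $x$ \emph{$r$-reliable} if there is an orientation $o\in\{\pm1\}$ such
that, for a standard Gaussian vector $w$ on any linear subspace of $\R^D$,
\begin{equation}\label{eq:reliable}
\P\Big(|\ip{w}{x-\pc(x)}|\geq\beta r\ \text{ and }\
S_s(x,w)\neq o\sign\ip{w}{x-\pc(x)}\Big)\leq\beta .
\end{equation}

\begin{lemma}\label{lem:reliable}
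Let $q\in B_1$, $\rho=s\sqrt D\leq R/4$, $r\geq r_q$ and $r\wedge\rho\geq\beta\eps$. With
probability at least $0.9$, the point $x=q+s\xi$ is $r$-reliable and $v=\pc(x)-q$ satisfies
\begin{equation}\label{eq:typical}
0.9\rho\leq\N{x-q}\leq1.1\rho,\qquad\N{v}\leq30r_q,\qquad
|\ip{v}{\xi/\N{\xi}}|\leq\eta r_q .
\end{equation}
\end{lemma}
\begin{proof}
By concentration of $\N{\xi}$, Markov's inequality and Lemmas \ref{lem:width} and
\ref{lem:moments}, each of the following five statements fails with probability at most
$0.01$:
\begin{gather*}
0.9\sqrt D\leq\N{\xi}\leq1.1\sqrt D,\qquad\N{v}\leq30r_q,\qquad
|\ip{\xi}{v}|\leq400r_q\sqrt{d_*},\\
\Delta_q(x)\leq100d_*s^2,\qquad\E_{\xi'}e_x(t\xi')\leq\beta^2tr/2 .
\end{gather*}
Assume that they hold. Since $D\geq C_0d$, they imply \eqref{eq:typical} and
$\delta(x)\geq\rho/2$.

Fix $x$ and let $w$ be standard Gaussian on a subspace. As $e_x$ is convex, Jensen's
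inequality gives $\E\,e_x(\pm tw)\leq\beta^2tr/2$. Outside an event of probability
$3\beta/4$ we therefore have
\[
e_x(tw)+e_x(-tw)\leq2\beta tr\qquad\text{and}\qquad\N{w}\leq2\sqrt D .
\]
Then both points $x\pm tw$ lie in $B_{2\rho}(q)\subseteq B_R$. Write
$\delta_\pm=\delta(x\pm tw)$. If $|\ip{w}{x-\pc(x)}|\geq\beta r$, then by
\eqref{eq:difference} the number $\delta_+^2-\delta_-^2$ has the sign of this inner product
and modulus at least $2\beta tr$.

\smallskip\noindent
\textbf{1. Noisy queries:} Since $\delta_\pm\leq r+2\rho$, we obtain
\[
|\delta_+-\delta_-|\geq\frac{\beta tr}{r+2\rho}
\geq\frac{\beta\vartheta\,(r\wedge\rho)}{3\sqrt D}\gtrsim\frac{\eps}{\sqrt{dD}} .
\]
The function values differ by at least $\kappa$ times this amount. By the choice of $k$, the
noise changes the sign with probability at most $\beta/4$. Thus \eqref{eq:reliable} holds
with $o=1$.

\smallskip\noindent
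\textbf{2. Exact queries:} Both $\delta_\pm$ lie within $\omega=2\vartheta\rho$ of
$\delta(x)$. If no turning point does, then \eqref{eq:reliable} holds with $o$ the direction
of monotonicity of $g$ at $\delta(x)$. As $\delta(x)\geq\rho/2$, only turning points $a$
with $a-\omega\geq\rho/4$ are relevant. For each of them, Lemma \ref{lem:anti} gives
$\P(|\delta(x)-a|\leq\omega)\leq24\vartheta D$. Summing over the turning points adds less
than $0.01$ to the failure probability.
\end{proof}

We can now define the test. For $y\in B_1$ and $a\in[\eps/16,1]$, put $\rho=\eta a$ and
$s=\rho/\sqrt D$. A \emph{vote} draws $x=y+s\xi$ and a standard Gaussian $w\in\R^D$, and
sets $u=\xi/\N{\xi}$ and $w'=2\ip{w}{u}u-w$. The vote is positive if
$S_s(x,w)=S_s(x,w')$. The routine $\textsc{Test}(y,a)$ accepts if more than half of $T'$
independent votes are positive. We say that it \emph{errs} if it rejects although
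$\delta(y)\leq\eta^2a$, or accepts although $\delta(y)\geq a$.

\begin{lemma}\label{lem:test}
The routine $\textsc{Test}(y,a)$ errs with probability at most $e^{-T'/8}$.
\end{lemma}
\begin{proof}
We apply Lemma \ref{lem:reliable} with $q=y$ and $r=\delta(y)\vee\eta\rho$. This is allowed
because $s\sqrt{d_*}\leq\eta\rho$ and $\eta\rho\geq\lambda\eps$. Fix $x$ as in its
conclusion and decompose
\[
b:=x-\pc(x)=\N{x-y}u-v=b_1u+b_\perp,\qquad b_\perp\perp u .
\]
If $\delta(y)\leq\eta^2a$, then $r=\eta\rho$ and $\N{v}\leq0.03\rho$. Hence
$b_1\geq0.87\rho$ and $\N{b_\perp}\leq0.04\,b_1$.

If $\delta(y)\geq a$, then $r=\delta(y)\leq\N{v}$ and $\rho\leq\eta r$. Hence
$|b_1|\leq3\eta r$ and $\N{b_\perp}\geq r/2$, so $|b_1|\leq0.04\N{b_\perp}$.

The pair $(\ip{w}{b},\ip{w'}{b})$ has the form $G_1b_1\pm G_2\N{b_\perp}$ with independent
standard normal $G_1,G_2$. Its signs agree exactly when $|G_1b_1|>|G_2|\N{b_\perp}$, up to a
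null event. Since $\P(|G_1|\leq\mu|G_2|)\leq\mu$, they agree with probability at least
$0.96$ in the first case and at most $0.04$ in the second.

In both cases $\N{b}\geq r/2$, so $\P(|\ip{w}{b}|<\beta r)\leq2\beta$. The vector $w'$ is
also standard Gaussian. By \eqref{eq:reliable}, each comparison differs from $o$ times the
corresponding sign with probability at most $3\beta$. A vote is thus correct with
probability at least $0.9-0.04-6\beta>3/4$, and Hoeffding's inequality finishes the proof.
\end{proof}

For $z\in B_1$, the routine $\textsc{Propose}(z,r,s)$ works as follows.
\begin{enumerate}
\item Draw $x=z+s\xi$ and set $u=\xi/\N{\xi}$.
\item Draw $J=\lceil D/\beta\rceil$ independent standard Gaussians $w_j$ in $u^\perp$, and
compute $\hat v=J^{-1}\sum_jS_s(x,w_j)w_j$.
\item Draw a uniform point in the disc of radius $31r$ around $z$ in the plane
$z+\operatorname{span}(u,\hat v)$, and return its projection $y$ onto $B_1$.
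\end{enumerate}
The projection does not increase the distance to any point of $B_1$. In particular,
$\N{y-z}\leq31r$.

\begin{lemma}\label{lem:propose}
1) Let $r\in[\eps,1]$, $\delta(z)\leq r$ and $s=r/\sqrt D$. Then
$\P(\delta(y)\leq\lambda r)\geq c$.

\noindent
2) Let $r\in[\eps,8]$ and
$s=s(r):=\frac{\lambda r}{60\sqrt{d_*}}\wedge\frac{R}{4\sqrt D}$. For every
$p\in\CC\cap B_r(z)$,
\[
\P(\N{y-p}\leq\lambda r)\geq\exp\big(-C(d+Dr^2/R^2)\big).
\]
\end{lemma}
\begin{proof}
We first show that, for every $r$-reliable $x$ with $\N{\pc(x)-z}\leq30r$,
\begin{equation}\label{eq:conditional}
\P\big(\N{y-\pc(x)}\leq\lambda r/2\ \big|\ x\big)\geq\tfrac34(\lambda/124)^2 .
\end{equation}
Let $v_\perp$ be the component of $\pc(x)-z$ orthogonal to $u$. If
$\N{v_\perp}\leq\lambda r/4$, the plane passes within $\lambda r/4$ of $\pc(x)$ for any
$\hat v$. Otherwise, we use $\ip{w_j}{x-\pc(x)}=-\ip{w_j}{v_\perp}$. By
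\eqref{eq:reliable}, the comparison $S_s(x,w_j)$ differs from $-o\sign\ip{w_j}{v_\perp}$
with probability at most $\beta+4\beta/\lambda\leq5\beta/\lambda$. We have
\[
\E\big[\sign\ip{w_j}{v_\perp}\,w_j\big]=\sqrt{2/\pi}\;v_\perp/\N{v_\perp},
\]
and the wrong signs change this mean by at most $2\sqrt{5\beta/\lambda}$, as one sees by
applying Cauchy--Schwarz in each unit direction. Furthermore,
$\E\N{\hat v-\E\hat v}^2\leq D/J\leq\beta$. With probability at least $3/4$ we get
\[
\Big\|\hat v+o\sqrt{2/\pi}\,\frac{v_\perp}{\N{v_\perp}}\Big\|
\leq2\sqrt{5\beta/\lambda}+2\sqrt\beta\leq0.0065\,\lambda .
\]
Since $\N{v_\perp}\leq30r$, the plane again passes within $\lambda r/4$ of $\pc(x)$. The
point of the plane nearest to $\pc(x)$ lies in $B_{30r}(z)$. The uniform point falls within
$\lambda r/4$ of it with probability $(\lambda/124)^2$, which proves \eqref{eq:conditional}.

Part 1) follows from \eqref{eq:conditional} and Lemma \ref{lem:reliable} with $q=z$.

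For part 2), let $G$ be the set of $r$-reliable points $x$ with
$\N{\pc(x)-p}\leq\lambda r/2$, and write $\mu_q=N(q,s^2I)$. Lemma \ref{lem:reliable} with
$q=p$ gives $\mu_p(G)\geq0.9$, because $r_p=s\sqrt{d_*}\leq\lambda r/60$. By
Cauchy--Schwarz,
\[
0.81\leq\mu_p(G)^2\leq\mu_z(G)\int\Big(\frac{d\mu_p}{d\mu_z}\Big)^2d\mu_z
=\mu_z(G)\,e^{\N{p-z}^2/s^2}.
\]
The exponent is at most $r^2/s^2\lesssim d+Dr^2/R^2$. Every $x\in G$ satisfies the
hypotheses of \eqref{eq:conditional}, and the triangle inequality completes the proof.
\end{proof}

Next we assemble the routines. We keep the spacing $h$ of the output separate from its
accuracy $\eps$, since Theorem \ref{thm:manifolds} needs $h\gg\eps$.

\begin{proposition}\label{prop:net}
Let $f$ be of \ref{class1}, $D\geq C_0d$ and $\eps\leq h\leq1$. There is an algorithm that,
with probability at least $1-\zeta/2$, makes at most $n_{\CC}(h)$ queries and returns a
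finite set $Z\subseteq B_1$ with
\[
\max_{z\in Z}\delta(z)\leq\eps,\qquad\max_{p\in\CC}\dist(p,Z)\leq35h .
\]
\end{proposition}
\begin{proof}
Write $E=E(h)$, $T=\lceil e^{C_2E}\Lambda\rceil$ and $T'=\lceil C_3E\Lambda\rceil$. A
\emph{trial} at $(z,r,s)$ draws $y=\textsc{Propose}(z,r,s)$ and runs $\textsc{Test}(y,r/16)$.
Unless the test errs, it accepts whenever $\delta(y)\leq\lambda r$, and only if
$\delta(y)<r/16$.

\smallskip\noindent
\textbf{1. The algorithm:} We use two procedures.

A \emph{descent} from $(z,r)$ repeats the following round while $r>\eps$. Run $T$ trials at
$(z,r,r/\sqrt D)$, replace $z$ by the first accepted point if there is one, and replace $r$
by $r/16$.

A \emph{stage} at scale $r$ starts with a queue of centers and an empty set $Z$. For each
center $z$ in the queue, run $T$ trials at $(z,r,s(r))$. Whenever an accepted point has
distance greater than $r/4$ from the current $Z$, add it to $Z$ and to the queue.

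The algorithm first descends from $(0,1)$ to obtain a seed. It then runs stages at the
scales $r_0,r_0/2,\ldots$, where $r_0=4(\gamma\vee h)\leq8$, and ends with the scale in
$(h,2h]$. The first queue consists of the seed, and each later queue starts with the output
of the previous stage. Finally, it descends from $(z,h)$ for every output $z$ of the last
stage, and returns the resulting points.

\smallskip\noindent
\textbf{2. Correctness:} For each scale $r$, fix a maximal subset $\CN_r\subseteq\CC$ with
pairwise distances greater than $r/8$. We count the following events as failures.
\begin{enumerate}[label=(\alph*)]
\item A test errs.
\item A descent round that starts with $\delta(z)\leq r$ proposes no point with
$\delta(y)\leq\lambda r$.
\item For some $p\in\CN_r$, the first center in $B_r(p)$ processed at scale $r$ proposes no
point in $B_{\lambda r}(p)$.
\end{enumerate}
Suppose that there is no failure. A descent that starts with $\delta(z)\leq r$ preserves
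this inequality. It ends with $\delta(z)\leq\eps$ and moves $z$ by at most
$31r\sum_{j\geq0}16^{-j}<34r$.

Consider a stage at scale $r$, and call $p\in\CN_r$ \emph{settled} if
$\dist(p,Z)\leq5r/16$. Once a center in $B_r(p)$ has been processed, $p$ is settled. Indeed,
an accepted point of $B_{\lambda r}(p)$ is either added to $Z$ or lies within $r/4$ of it.

In the first stage, the seed settles at least one point of $\CN_r$. Since $\gamma<3r/8$, any
two points of $\CN_r$ are joined by a chain in $\CN_r$ with steps at most $5r/8$. If $p$ is
settled, the next point of such a chain lies within $15r/16$ of a point of $Z$, and that
point is processed as a center. Hence all of $\CN_r$ is settled, and every point of $\CC$
lies within $5r/16+r/8\leq r/2$ of $Z$.

In the next stage, every point of $\CN_{r/2}$ is therefore within $r/2$ of an initial
center, and so becomes settled. By induction, each stage at scale $r$ covers $\CC$ to within
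$r/2$. The last stage covers $\CC$ to within $h$, and its points satisfy $\delta(z)\leq h$.
The final descents give the two asserted inequalities.

\smallskip\noindent
\textbf{3. Cost and failure probability:} Until the first failure, the nearest points
$\pc(z)$, $z\in Z$, of a stage have pairwise distances greater than $r/8$. By
\eqref{eq:packing}, both $|Z|$ and $|\CN_r|$ are at most $64^d\CP(h)$. There are
$O(\Lambda)$ stages, and every descent has $O(\Lambda)$ rounds. The number of trials is thus
$O(64^d\CP(h)\Lambda T)$. Each makes at most $2k(J+2T')$ queries, and the total is at most
$n_{\CC}(h)$.

By \eqref{eq:packing}, there are at most $e^{O(d\Lambda)}$ occasions for a first failure of
type (b) or (c). By Lemma \ref{lem:propose}, each has conditional probability at most
$\exp(-Te^{-CE})$ given the past. Their sum is at most $\zeta/4$ for large $C_2$. With $C_2$
fixed, at most $e^{O(E\Lambda)}$ tests are run up to the first failure. By Lemma
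\ref{lem:test}, they contribute at most $\zeta/4$ for large $C_3$.
\end{proof}

It remains to recover the profile. As in \cite{ck}, we approximate $f$ by composing the
distance to a net with a univariate approximation of $g$.

\paragraph{Proof of Theorem \ref{thm:sets}}
Proposition \ref{prop:net} with $h=\eps$ gives a set $\hat\CC=Z\subseteq B_1$ with
$d_H(\CC,\hat\CC)\lesssim\eps$. Fix a unit vector $u$, let $\hat c$ maximize $\ip{\cdot}{u}$
over $\hat\CC$, and put $x_j=\hat c+j\eps u\in B_3$ for $0\leq j\leq2/\eps$. Then
$\dist(x_j,\hat\CC)=j\eps$. Let $Y_j$ be the average of
$1+\lfloor C\sigma^2\Lambda/\eps^2\rfloor$ queries at $x_j$. With probability at least
$1-\zeta/2$ we have $|Y_j-f(x_j)|\leq\eps$ for all $j$.

For $x\in B_1$, define $\hat f(x)=Y_j$ with $j=\lfloor\dist(x,\hat\CC)/\eps\rfloor$. Since
$g$ is $1$-Lipschitz on $[0,5]$,
\[
|\hat f(x)-f(x)|\leq\eps+|\delta(x_j)-\delta(x)|\leq2\eps+2d_H(\CC,\hat\CC)\lesssim\eps .
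\]
Replacing $\eps$ by $c\eps$ gives \eqref{eq:guarantee}. By \eqref{eq:packing}, this only
changes the constant in \eqref{eq:budget}. Each trial consists of random sampling, vector
additions, and computing distances to the current set $Z$, so the number of operations is
polynomial. \qed

\section{Proof of Theorem \ref{thm:manifolds}}\label{sec:proof2}

We interpolate the output of Proposition \ref{prop:net} by local convex hulls, following
Divol \cite{divol}. The next lemma is the version that we need for points off the manifold.

\begin{lemma}\label{lem:hull}
Let $\CC$ be as in \ref{class2} and let $2\eps\leq H\leq\tau/2$. Let $Z$ be a finite set
with $\delta(z)\leq\eps$ for all $z\in Z$ and $\dist(p,Z)\leq H$ for all $p\in\CC$. Then
\[
\hat\CC=\bigcup_{z\in Z}\conv\big(Z\cap B_{6H}(z)\big)
\qquad\text{satisfies}\qquad d_H(\CC,\hat\CC)\leq\eps+49H^2/\tau .
\]
\end{lemma}
\begin{proof}
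Let $z\in Z$ and $p=\pc(z)$. Every $z'\in Z\cap B_{6H}(z)$ satisfies $\N{\pc(z')-p}\leq7H$.
By \eqref{eq:reach}, it lies within $\eps+49H^2/(2\tau)$ of the disc $p+(T_p\cap B_{7H})$.
The disc is convex, so the same holds for the convex hull of these points. Again by
\eqref{eq:reach}, every point of the disc is within $49H^2/(2\tau)$ of $\CC$.

Conversely, let $p\in\CC$ and $Z_p=Z\cap B_{3H}(p)$. For a unit vector $b\in T_p$, the point
$p'=\exp_p(2Hb)$ satisfies $\N{p'-p}\leq2H$ and $\ip{p'-p}{b}\geq2H-2H^2/\tau\geq H$. A
point $z\in Z$ within $H$ of $p'$ therefore belongs to $Z_p$ and has $\ip{z-p}{b}\geq0$.
Since $b$ was arbitrary, the separation theorem yields $y\in\conv Z_p$ with $y-p\perp T_p$.
By \eqref{eq:reach}, the normal component of $z-p$ has norm at most $\eps+8H^2/\tau$ for
every $z\in Z_p$. Hence $\N{y-p}\leq\eps+8H^2/\tau$. Finally, $Z_p$ has diameter at most
$6H$, so $y\in\hat\CC$.
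\end{proof}

\paragraph{Proof of Theorem \ref{thm:manifolds}}
As before, we may replace $\eps$ by $c\eps$. It thus suffices to obtain errors $O(\eps)$ for
$\eps\leq\tau/4900$. Apply Proposition \ref{prop:net} with $h=\sqrt{\tau\eps}$ and Lemma
\ref{lem:hull} with $H=35h$. This gives a compact set $\hat\CC\subseteq B_1$ with
$d_H(\CC,\hat\CC)\lesssim\eps$. We then construct $\hat f$ exactly as in the proof of
Theorem \ref{thm:sets}. \qed

\section{Conclusion and future directions}\label{sec:conclusion}

We have shown that sleeve functions over manifolds, and over arbitrary sets of small
doubling dimension, can be learned from point queries. The cost of finding the set is linear
in $D$ for exact queries and quadratic for noisy ones, and both bounds are optimal up to
logarithms and $2^{O(d)}$. Smoothness of the set improves the rate but is not needed for
tractability. In a bounded query domain, the exponential cost comes from gaps in the set.

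Several questions remain. We do not know whether the factor $2^{O(d)}$ is needed on top of
the packing number. Our guarantee under noise assumes a lower bound on the slope, and the
optimal rate for oscillating profiles is open. It would also be interesting to recover sums
of sleeve functions, whose level sets are no longer parallel to a single set.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\textbf{1. The family:} Let $D'=\lfloor D/2\rfloor$ and write
$\R^D=\R^{D-D'}\times\R^{D'}$, with $\CC_0$ in the first factor. Fix a smooth radial
function $\psi$ with values in $[0,1]$, support in $B_{1/2}$ and $\psi(0)=1$. We may assume
that its gradient and the operator norm of its Hessian are bounded by an absolute constant
$L$. Put $a=30(1+L)\eps$. Let $h'=a$ in the first case and $h'=\sqrt{\tau a}\geq a$ in the
manifold case.

Choose $N=\CP_0(h')$ points $z_i\in\CC_0$ with pairwise distances greater than $h'$. By
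\eqref{eq:packing}, we have $2^{-O(d)}\CP_0(h)\leq N\leq\CP_0(h)$. For
$v=(v_1,\ldots,v_N)$ with $v_i\in\R^{D'}$ and $\N{v_i}\leq1$, define
\[
\psi_i(p)=\psi\Big(\frac{p-z_i}{h'}\Big),\qquad F_v(p)=a\sum_i\psi_i(p)v_i,\qquad
\CC_v=\{(p,F_v(p)):p\in\CC_0\},
\]
and let $f_v=\dist(\cdot,\CC_v)$. The $\psi_i$ have disjoint supports, so $F_v$ is
$L$-Lipschitz and $\CC_v\subseteq B_1$ is a bi-Lipschitz image of $\CC_0$. Moreover,
\begin{equation}\label{eq:paramlip}
|f_v(x)-f_{v'}(x)|\leq a\max_i\N{v_i-v_i'}.
\end{equation}

In the manifold case, the derivative $F_v'$ is $(L/\tau)$-Lipschitz. For $p,p'\in\CC_0$, let
$b$ be the projection of $p'-p$ onto $T_p$. By \eqref{eq:reach} and Taylor's formula, the
chord $(p'-p,F_v(p')-F_v(p))$ lies within $(1+2L)\N{p'-p}^2/(2\tau)$ of the tangent vector
$(b,F_v'(p)b)$. Thus $\CC_v$ has reach at least $\tau/(1+2L)$.

\smallskip\noindent
\textbf{2. Reduction to estimating $v$:} Let $\hat v$ minimize
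$\sup_{B_1}|\hat f-f_{\hat v}|$ over a fixed finite $(\eps/a)$-net of the parameter set. If
the algorithm succeeds on $f_v$, then $\sup_{B_1}|f_v-f_{\hat v}|\leq3\eps$. The point
$(z_i,av_i)\in\CC_v$ is then within $3\eps$ of some point $(p,F_{\hat v}(p))$. This gives
$a\N{v_i-\hat v_i}\leq3(1+L)\eps$, that is,
\begin{equation}\label{eq:decode}
\max_i\N{v_i-\hat v_i}\leq1/10 .
\end{equation}
Below we draw $v$ from a prior. By fixing its internal randomness, we may assume that the
algorithm is deterministic and achieves \eqref{eq:decode} with probability at least $0.99$.

\smallskip\noindent
\textbf{3. Exact queries:} Let the $v_i$ be independent uniform unit vectors. Let $U_i$ be
the closed Voronoi cell of $z_i$ in $\CC_0$. For $x=(y,w)$ we have
$f_v(x)=\min_i\phi_i(x,\ip{w}{v_i})$, where
\[
\phi_i(x,t)^2=\min_{p\in U_i}\big(\N{y-p}^2+\N{w}^2-2a\psi_i(p)t+a^2\psi_i(p)^2\big)
\]
does not depend on $v$. For a fixed sequence $I\in\{1,\ldots,N\}^n$, consider the run in
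which the $j$-th query $(y,w)$ is answered by $\phi_{I_j}((y,w),\ip{w}{v_{I_j}})$. Denote
its estimate by $\hat v^I$. For every $v$, the true run is one of these $N^n$ runs.

Fix $I$ and let $n_i$ be the number of occurrences of $i$. The run sees $v_i$ only through
$n_i$ adaptively chosen inner products. Append the inner product with $\hat v_i^I$.
Orthonormalize the directions for each $i$ as they arise, and replace a linearly dependent
direction by a new one as long as one exists. Given the coordinates revealed so far, the
remaining components of the $v_i$ are independent and uniform on spheres in the orthogonal
complements. The law of the next coordinate therefore does not depend on the chosen
direction. It follows that the revealed coordinates are distributed like the leading
coordinates of $N$ independent uniform unit vectors.

Suppose that $n\leq ND'/16$. Then at least $N/2$ indices satisfy $n_i+1\leq D'/4$. If
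$\hat v^I$ satisfies \eqref{eq:decode}, the revealed coordinates of each such $v_i$ have
squared norm at least $0.99$. Their expected squared norm is at most $1/4$, so by
concentration on the sphere this has probability at most $e^{-cD}$ for each index. A union
bound over $I$ gives $0.99\leq N^ne^{-cDN/2}$. We conclude that
\begin{equation}\label{eq:lowerexact}
n\gtrsim DN/\log(2N).
\end{equation}
This also holds for $\sigma>0$, since noise can be added to exact answers.

\smallskip\noindent
\textbf{4. Noisy queries:} We use the van Trees argument \cite{gill}. Let the $ND'$
coordinates of $v$ be independent, with density $\sqrt{D'}\cos^2(\pi\sqrt{D'}t/2)$ on
$|t|\leq1/\sqrt{D'}$. Each has Fisher information $\pi^2D'$, and $\N{v_i}\leq1$. Let $Q_0$
be the density of $v$, and let $Q(v,Y)$ be the joint density of $v$ and the answers
$Y=(Y_1,\ldots,Y_n)$. The function $Q$ is Lipschitz in $v$ and vanishes on the boundary of
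the cube. Integration by parts and Cauchy--Schwarz give
\[
(ND')^2=\big(\E\ip{\hat v-v}{\nabla_v\log Q}\big)^2
\leq\E\N{\hat v-v}^2\;\E\N{\nabla_v\log Q}^2 .
\]
Each query point $x_j$ is a function of the earlier answers, so almost everywhere
\[
\nabla_v\log Q=\nabla\log Q_0+\sigma^{-2}\sum_{j=1}^n\big(Y_j-f_v(x_j)\big)\nabla_vf_v(x_j).
\]
These terms are orthogonal in $L_2$, and $\N{\nabla_vf_v(x_j)}\leq a$ by
\eqref{eq:paramlip}. Thus $\E\N{\nabla_v\log Q}^2\leq\pi^2ND'^2+na^2/\sigma^2$. On the other
hand, \eqref{eq:decode} implies $\E\N{\hat v-v}^2\leq0.01N+0.01\cdot4N\leq N/(2\pi^2)$.
Therefore $n\geq\pi^2\sigma^2ND'^2/a^2$. Together with \eqref{eq:lowerexact}, this proves
the theorem. \qed

\subsection{Proof of Proposition \ref{prop:caps}}\label{app:caps}

Let $u$ be a uniform unit vector. For a fixed unit vector $b$ we have
$\P(\ip{b}{u}>t)\leq e^{-Dt^2/2}$ \cite[Lemma 2.2]{ball}. In each case we give two sets
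whose sleeve functions differ by more than $2\eps$ somewhere in $B_1$. If the algorithm is
run on both with the same internal randomness, the runs must differ with probability at
least $0.98$.

For 1), take $\{0\}$ and $\{0,\gamma u\}$. The run on $\{0\}$ is independent of $u$. The
runs agree unless one of its queries satisfies $\ip{x}{u}>\gamma/2$, which has probability
at most $ne^{-D\gamma^2/(8R^2)}$.

For 2), take the segments $[0,u/2]$ and $[0,u]$. The queries are independent of $u$, and the
answers agree unless $\ip{x}{u}>1/2$ for one of them. This has probability at most
$ne^{-D/(8R^2)}$.

For 3), take $\{u\}$ and $\{-u\}$. Both runs agree with the run in which all answers are
$1/4$, unless a query of that run lies within $1/4$ of $u$ or $-u$. This requires
$|\ip{x}{u}|>\N{x}/2$ and has probability at most $2ne^{-D/8}$. \qed

\end{document}
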